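# Lower Bounds on Gain Memory for Attitude and Gyro Bias Estimation from Scalar Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Riccati observer of Melis et al. estimates attitude and gyroscope bias from scalar measurements. It is uniformly locally exponentially stable along every uniformly observable motion, and it uses 21 auxiliary states. We study how far this number can be lowered for observers of the same form, whose correction is a gain times the present output error and whose gain is generated by a differential equation. With two scalar measurements of constant non-collinear references, no time-invariant gain without auxiliary states retains the guarantee. Such a gain either leaves a bias component uncorrected to first order, or is unstable along a periodic, uniformly observable motion. With three scalars, an explicit gain of this kind converges locally if the determinant of the output Jacobian is persistently exciting. For one scalar measurement of a time-varying reference, exactly nine auxiliary states are necessary and sufficient among observers with a quadratic Lyapunov function. The same holds among observers with bounded linearized output-error and correction energy. Without either requirement, at least three states are necessary.

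## I. Introduction

Attitude observers often run on small processors, so the number of states they integrate matters. With two full vector measurements, the complementary filter [1] estimates attitude and gyroscope bias and stores nothing but these estimates. Scalar measurements, introduced into observer design in [2], may leave some error directions unseen at each instant. The observer must then combine information received at different times.

Melis et al. [3] do this with the Riccati framework of [4]. They prove local exponential stability under uniform observability. They show that two scalars can suffice with constant references, and note that one can suffice with a time-varying reference, as for a Pitot tube. Their gain comes from a symmetric $6\times6$ matrix differential equation, and they propose constant-gain designs as future work. Constant-gain filters have since been obtained in [5] for unbiased gyroscopes. To our knowledge, it has remained open whether bias compensation needs any gain dynamics, and how large they must be.

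Related questions have been studied for linear systems. Gains scheduled on present parameters are treated in [6], and gains that depend on past switching in [7]. In [8], a persistently excited double integrator is stabilized by a gain tuned to the excitation level. Zhang's adaptive observer [9] uses a filtered regressor in place of a joint Riccati equation, and our nine-state upper bound is a transcription of it to $\mathbf{SO}(3)$. The use of the Borsuk–Ulam theorem against continuous encodings is familiar from nonlinear approximation [10].

This paper makes three contributions, all for observers of the form (4) below.

1. With two scalars and constant references, no memoryless time-invariant gain retains the guarantee of [3]. Three scalars admit an explicit such gain under a determinant excitation condition.
2. With two scalars along a common body axis, one auxiliary state is still too few, even if the gain is tuned to known excitation bounds.
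3. With one scalar and a time-varying reference, nine auxiliary states are optimal if either a quadratic Lyapunov function or an energy bound is required.

Section II defines the model and the observer class. Section III states the results, Section IV constructs the motions behind the nine-state bound, and Section V concludes. The longer proofs are in the Appendix.

## II. Preliminary Material

### A. Notation

- $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|$ is the operator norm.
- $e_1,e_2,e_3$ is the standard basis of $\mathbb R^3$, $\mathbb S^2$ is the unit sphere, and $v^\times w=v\times w$.
- For $Y\in\mathbb R^{3\times3}$,
$$\Gamma(Y):=\begin{bmatrix}I_3&Y\\0&I_3\end{bmatrix},\qquad J:=\begin{bmatrix}0\\I_3\end{bmatrix}.$$
- The letter $c$ denotes positive constants that may change between occurrences.

### B. System Equations and Measurements

As in [3], the attitude $R\in\mathbf{SO}(3)$, the gyroscope reading $\Omega_y$ and the outputs satisfy
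$$\dot R=R\Omega^\times,\qquad \Omega_y=\Omega+d,\qquad y_i=a_i^\top R^\top b_i,\quad i=1,\dots,m. \tag{1}$$
The unknown bias $d$ is constant and is fixed throughout. The body directions $a_i\in\mathbb S^2$ are constant, and the references $b_i(t)\in\mathbb S^2$ are known. A *motion* is a smooth pair $(R,b)$ on $[0,\infty)$ with $\Omega$, $\dot\Omega$ and $\dot b$ bounded.

### C. Observability

Let $\lambda$ be the rotation vector of $\hat RR^\top$, let $\beta=d-\hat d$, and put $x=(\lambda,\beta)$. Without corrections, the linearized error system is
$$\dot x=Ax,\qquad A=\begin{bmatrix}0&R\\0&0\end{bmatrix},\qquad\text{with output } C\lambda, \tag{2}$$
where $C\in\mathbb R^{m\times3}$ has rows $(Ra_i\times b_i)^\top$. A solution of (2) is *hidden* on an interval if $C\lambda=0$ there.

**Definition 1.** A motion is *uniformly observable* if there are $\delta,\mu>0$ such that every solution of (2) satisfies $\frac1\delta\int_t^{t+\delta}|C\lambda|^2ds\ge\mu|x(t)|^2$ for all $t\ge0$. A signal $v(t)\in\mathbb R^3$ is *strongly persistently exciting* if there are $\delta,\mu>0$ such that $\frac1\delta\int_t^{t+\delta}vv^\top ds\succeq\mu I_3$ for all $t\geq 0$. ∎

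Taking $\beta=0$ shows that uniform observability implies the attitude condition of [3, Lemma 1]:
$$\frac1\delta\int_t^{t+\delta}C^\top C\,ds\succeq\mu I_3\qquad\text{for all }t\ge0. \tag{3}$$
Since $A$ is bounded, changing a motion on a bounded interval preserves uniform observability, with different constants.

### D. Observers with Gain Memory

We keep the observer structure of [3] and replace the Riccati equation by an arbitrary differential equation:
$$\begin{aligned}
\dot{\hat R}&=\hat R(\Omega_y-\hat d)^\times+\Delta_R^\times\hat R,&\qquad \dot{\hat d}&=-\Delta_d,\\
(\Delta_R,\Delta_d)&=-K\tilde y,& \dot\zeta&=f,\quad\zeta(0)=\zeta_0 .
\end{aligned} \tag{4}$$
Here $\tilde y_i=a_i^\top\hat R^\top b_i-y_i$, and $\zeta$ lies in an open subset of $\mathbb R^k$. The maps $K$ and $f$ are continuous functions of $(t,\zeta,\hat R,\hat d,\Omega_y,y,b)$, locally Lipschitz in $(\zeta,\hat R,\hat d)$. We call $k$ the number of *auxiliary states*. The gain is *static* if $k=0$ and $K$ does not depend explicitly on $t$. Constant-gain complementary filters are static in this sense.

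Zero error is invariant under (4). Let $\zeta^\star$ and $K^\star$ be the auxiliary state and the gain along the zero-error solution. We assume that $\zeta^\star$ exists for all time along every uniformly observable motion, since otherwise the observer has already failed. The linearized closed loop is
$$\dot x=Lx,\qquad L:=A-K^\star[\,C\ \ 0\,]. \tag{5}$$
**A hidden solution of (2) solves (5), whatever the gain.** All the lower bounds use this fact.

**Definition 2.** The observer is *uniformly locally exponentially stable* (ULES) along a motion if there are $r,c,\gamma>0$ such that
$$|x(t)|\le ce^{-\gamma(t-t_0)}|x(t_0)|,\qquad t\ge t_0\ge0, \tag{6}$$
whenever $|x(t_0)|\le r$ and $\zeta(t_0)=\zeta^\star(t_0)$. It is *universal* for a sensor configuration if it is ULES along every uniformly observable motion of that configuration. ∎

Dividing by $|x(t_0)|$ and letting the initial error tend to zero shows that ULES implies (6) for all solutions of (5). For static gains the linearization remainder is $O(|x|^2)$ uniformly in time, so the converse also holds.

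**Definition 3.** A *quadratic Lyapunov function* is a symmetric matrix function $H(t,\zeta,R,\Omega,b)$ with the following property. Along each uniformly observable motion, with $\zeta=\zeta^\star$, one has $H\succeq cI_6$ for some $c>0$, and $x^\top Hx$ is nonincreasing along (5).

The observer has *bounded energy* if, for each $\delta,\mu>0$, the quantity
$$\int_0^\infty\big(|C\lambda|^2+|K^\star C\lambda|^2\big)\,dt \tag{7}$$
is bounded over all uniformly observable motions satisfying (3) with these constants, and all solutions of (5) with $|x(0)|=1$. ∎

No regularity or strict decrease is required of $H$. With constant positive definite weights, the Riccati observer of [3] is universal, has $k=21$, and has the quadratic Lyapunov function $H=P^{-1}$, where $P$ solves the Riccati equation.

## III. Memory Requirements

### A. A nine-state observer

Let $\hat C$ denote $C$ evaluated at $\hat R$. Following [9], take $\Upsilon\in\mathbb R^{3\times3}$ with $\Upsilon(0)=0$ and
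$$\dot\Upsilon=\hat R-\hat C^\top\hat C\,\Upsilon,\qquad \Delta_d=-\Upsilon^\top\hat C^\top\tilde y,\qquad \Delta_R=-\hat C^\top\tilde y+\Upsilon\Delta_d. \tag{8}$$

**Proposition 1.** For every sensor configuration, observer (8) is universal, has a quadratic Lyapunov function, and has bounded energy. ∎

The proof is in Appendix A.

### B. Constant references

The first theorem shows that the gain dynamics cannot be removed in the two-scalar setting of [3].

**Theorem 1.** Let the references be constant, with $b_1,b_2$ non-collinear. Suppose that $m=2$, or that all the $a_i$ are collinear. For every static gain, at least one of the following holds.

(a) There is $p\in\mathbb S^2$ such that $p^\top\beta$ is constant along every solution of (5), for every motion.

(b) There is a periodic, uniformly observable motion, with $\Omega$ and all $Ra_i$ strongly persistently exciting, for which (5) has a Floquet multiplier of modulus greater than one.

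In particular, no static gain is universal. ∎

The proof, in Appendix B, shows that the absence of unstable periodic motions forces a family of invariant subspaces. The geometry of the measurements then turns this family into a conserved bias component.

**Remark 1.** In case (b) the nonlinear observer is unstable, by Lyapunov's first-approximation theorem. The instability persists under $C^1$-small perturbations of the motion with the same period. For $m=2$ and $a_1=a_2$, the motion satisfies every hypothesis of [3, Corollary 2]. The theorem also covers three constant references measured along one body axis, where [5] obtains almost-global stability with a constant gain and no bias. ∎

With three scalars, put $\chi(R)=\det C$. Let $\hat\Omega=\Omega_y-\hat d$ and $\hat\chi=\chi(\hat R)$, and let $\hat\chi'$ be the derivative of $\chi$ at $\hat R$ in the direction $\hat R\hat\Omega^\times$. Multiplying by the adjugate, as in regressor mixing [11], define $z=\operatorname{adj}(\hat C)\tilde y$ and
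$$\Delta_R=-2\hat\chi z,\qquad \Delta_d=\big(2\hat\chi'I_3-\hat\chi\hat\Omega^\times-\hat\chi^3I_3\big)\hat R^\top z. \tag{9}$$

**Proposition 2.** Let $m=3$, with constant references. The static gain (9) is ULES along every motion for which there are $\delta,\mu>0$ with $\int_t^{t+\delta}\chi^2ds\ge\mu$ for all $t\geq 0$. ∎

The proof is in Appendix C. For the three-scalar configuration of [3], where $b_2=b_1$,
$$\chi=\pm\det[Ra_1\ Ra_2\ b_1]\,\det[Ra_3\ b_1\ b_3].$$
Thus one gain handles the constant attitudes of [3, Corollary 1], now with bias, and every periodic motion not contained in $\{\chi=0\}$. We do not claim that (9) is universal.

The motion in Theorem 1 depends on the gain, and so do its excitation constants. The next result shows that knowing those constants in advance does not suffice in general.

**Theorem 2.** Let $m=2$ and $a_1=a_2$, with constant non-collinear references. There is a family of motions with common bounds on $\Omega,\dot\Omega$ and common uniform observability constants such that every observer (4) with $k\le1$ fails to be ULES along some member of the family. ∎

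The proof is in Appendix D. The angular velocities in this family need not be strongly persistently exciting.

### C. A time-varying reference

Now let $m=1$, with the body frame chosen so that $a_1=e_3$, and let $b(t)$ be part of the motion. This is the normalized Pitot-type measurement of [3, Remark 2].

**Theorem 3.** Consider any observer (4) for this measurement.

(i) If it is universal and has a quadratic Lyapunov function, then $k\ge9$.

(ii) If it has bounded energy, then $k\ge9$.

(iii) If it is universal, then $k\ge3$.

The bounds in (i) and (ii) are attained by (8). ∎

The proof, in Appendix E, uses the motions of the next section. They show that the observer must remember the nine entries of $\int R\,dt$.

## IV. Test Motions

In this section $m=1$ and $a_1=e_3$. A *loop* is a smooth piece of motion with $R=I_3$ and $b=e_3$ near both ends. A loop is *silent* if $b=Re_3$ throughout, so that $C=0$. For a Pitot tube, this means that the probe is aligned with the flow.

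**Lemma 1.** For every $\rho>0$ there are silent loops $\mathsf S(Y)$, $|Y|\le\rho$, of common duration, such that $\int R\,dt=Y$ and $(R,\Omega,\dot\Omega)$ is jointly continuous in $(t,Y)$. ∎

*Proof.* Let $Q_1,\dots,Q_{24}$ be the rotations of the cube. Schur orthogonality gives
$$\sum_lQ_l=0,\qquad \sum_l\operatorname{tr}(Q_l^\top Y)\,Q_l=8Y .$$
Fix a silent loop that pauses at every $Q_l$, and let $Y_0$ be its integral. Lengthen the pause at $Q_l$ by $\tau_0+\frac18\operatorname{tr}(Q_l^\top(Y-Y_0))$, with $\tau_0$ large enough to make these numbers positive for $|Y|\le\rho$. The duration increases by $24\tau_0$, and the integral becomes $Y$. ∎

The next loop reveals the initial attitude error and gives no information about the bias error.

**Lemma 2.** There is a loop $\mathsf P$ on an interval $[0,\tau]$ such that $N(t):=\int_0^tR\,ds$ satisfies
$$C(t)N(t)\equiv0,\qquad N(\tau)=0,\qquad \int_0^\tau C^\top C\,dt\succ0 .$$
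Along $\mathsf P$, the output of (2) is therefore $C(t)\lambda(0)$. ∎

*Proof.* Let the body roll about the sensor axis while the reference cones around that axis at half the rate. Precisely, fix $Q\in\mathbf{SO}(3)$ and a nonzero smooth function $0\le\alpha\le1$ supported in $(0,1)$. For $0\le s\le1$, put $h=(\cos\frac s2,\sin\frac s2,0)$ and
$$R=Q\exp(se_3^\times),\qquad b=Q(\cos\alpha\,e_3+\sin\alpha\,h).$$
Then $C=\sin\alpha\,(e_3\times h)^\top Q^\top$, and these rows span $(Qe_3)^\perp$. The matrix
$$Z(s)=\begin{bmatrix}\sin s&1+\cos s&0\\1-\cos s&\sin s&0\\0&0&s\end{bmatrix}=\big[\,2\sin\tfrac s2\,h\quad 2\cos\tfrac s2\,h\quad se_3\,\big]$$
satisfies $QZ'=R$ and $CQZ=0$.

Extend this arc to a loop with $b=Re_3$ outside the arc. Concatenate two such loops whose vectors $Qe_3$ are non-collinear. By Lemma 1, insert silent loops so that $N=QZ(0)$ at the start of each arc and $N=0$ at the end. Then $N=QZ(s)$ on each arc, and $C=0$ elsewhere. ∎

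Fix the family of Lemma 1 with $\rho=2$. For $|E|,|F|\le2$, the *round* $\mathsf W(E,F)$ consists of $\mathsf S(E)$, then $\mathsf S(F)$, then $\mathsf P$. All rounds have the same duration, and every infinite sequence of rounds is a motion.

**Lemma 3.**

(a) The transition matrix of (5) over $\mathsf W(E,F)$ is $T\,\Gamma(E+F)$, where $T$ is the transition matrix over $\mathsf P$. Moreover, $TJ=J$.

(b) All sequences $\mathsf W(E_j,F_j)$ satisfy (3) with common constants. Such a sequence is uniformly observable if the matrices $Y_j=E_j+F_j$ satisfy, for some $c>0$,
$$\sum_{i=j}^{j+2}Y_i^\top Y_i\succeq cI_3\qquad\text{for all }j. \tag{10}$$

(c) Let $\mathcal V\subset\mathbb R^{3\times3}$ be a subspace of dimension greater than $k$. After any finite sequence of rounds, there is $E\in\mathcal V$ with $|E|=1$ such that, for every $F$, the two rounds $\mathsf W(\pm E,F)$ have the same $T$ and end with the same $\zeta^\star$. ∎

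*Proof.* (a) On silent loops, (5) coincides with (2). On $\mathsf P$, the solution $(N(t)\beta,\beta)$ is hidden, and it starts and ends at $J\beta$.

(b) The first claim holds because each round contains $\mathsf P$. For the second, start (2) from $(\lambda,\beta)$ at the beginning of round $j$. The output energy in round $i\geq j$ is at least $c|\lambda+(Y_j+\dots+Y_i)\beta|^2$. The successive differences of these vectors for $i=j,\dots,j+3$ bound $|\beta|$, by (10). The first vector then bounds $|\lambda|$. Every window five rounds long contains four full rounds, and $A$ is bounded, so the motion is uniformly observable.

(c) Any finite sequence of rounds becomes uniformly observable when continued by rounds $\mathsf W(I_3,0)$, so $\zeta^\star$ exists along it. The value of $\zeta^\star$ after $\mathsf S(E)$ is thus a continuous map from the unit sphere of $\mathcal V$ to $\mathbb R^k$. The Borsuk–Ulam theorem states that a continuous map $\mathbb S^n\to\mathbb R^k$ with $k\le n$ takes equal values at some antipodal pair. For such a pair $\pm E$, the rest of the round starts at the same time and state and receives the same signals. ∎

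**Lemma 4.** Let $x_0\ne0$, and let matrices $M_j^\pm$ satisfy $M_j^+x_0+M_j^-x_0=2x_0$ for all $j$. There are signs $s_j$ for which arbitrarily long products $M_l^{s_l}\cdots M_j^{s_j}$ have operator norm at least one. ∎

*Proof.* On any block of indices, the average of the products over all signs fixes $x_0$. Hence one product has norm at least one. Choose signs in this way on consecutive blocks of lengths $1,2,3,\dots$ ∎

## V. Conclusion

Within the observer structure of [3], the stability guarantee for two scalars with bias cannot be obtained from a static gain. Three scalars admit such a gain when $\det C$ is persistently exciting. In every configuration, nine auxiliary states can replace the Riccati equation. For one scalar with a time-varying reference, nine is optimal under either requirement of Definition 3.

We have not determined the minimum when universality alone is required. It lies between three and nine for that measurement, and between two and nine for two constant references measured along one axis. Observers with discontinuous memory, or with corrections that persist when $\tilde y=0$, lie outside the class (4).

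## VI. Appendix

### A. Proof of Proposition 1

Under (3), the system $\dot\eta=-C^\top C\eta$ is uniformly exponentially stable, with constants depending only on $\delta$, $\mu$ and the bound $|C|^2\le m$ [12]. Hence $\Upsilon^\star$ and $K^\star$ are bounded in terms of $\delta,\mu,m$.

Put $\eta=\lambda-\Upsilon^\star\beta$. Along (5),
$$\dot\eta=-C^\top C\eta,\qquad \dot\beta=-\Upsilon^{\star\top}C^\top C\lambda .$$
The form $V=|\eta|^2+|\beta|^2$ is uniformly equivalent to $|x|^2$, and
$$\dot V=-|C\eta|^2-|C\Upsilon^\star\beta|^2-|C\lambda|^2 .$$
It is therefore a quadratic Lyapunov function. Also $\int_0^\infty|C\lambda|^2dt\le|x(0)|^2$, which together with the bound on $K^\star$ gives bounded energy.

By variation of constants, the output of (2) started from $x(t)$ has $L^2[t,t+\delta]$ norm at most a constant times that of the closed-loop output $C\lambda$. Uniform observability therefore gives $V(t)-V(t+\delta)\ge cV(t)$. Thus (5) is uniformly exponentially stable.

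For the nonlinear system, let $D=\Upsilon-\Upsilon^\star$, so that $D(t_0)=0$. While $|x|\le r$,
$$\dot D=-C^\top CD+O(r)(1+|D|).$$
Hence $|D|=O(r)$ for small $r$, uniformly in time. The error equation then differs from (5) by $O(r)|x|$. For small $r$ this preserves exponential decay, and sufficiently small initial errors never reach $|x|=r$. ∎

### B. Proof of Theorem 1

For a static gain, $L=L(R,\Omega)$ is a continuous function. In this proof, a *path* is a continuous attitude curve on a compact interval with piecewise constant $\Omega$. Its *matrix* is the transition matrix of (5). A closed path is *exciting* if it has no nonzero hidden solution, and $\int\Omega\Omega^\top dt$ and all $\int Ra_ia_i^\top R^\top dt$ are positive definite. A closed path that contains an exciting one is exciting.

**Step 1: exciting paths exist through every attitude.** Choose finitely many attitudes over which, for each $i$, both the vectors $Ra_i$ and the vectors $R^\top b_i$ span $\mathbb R^3$. Take a closed path that pauses at each of them. During a pause, a hidden solution has $CR\beta=0$, that is, $\beta\perp a_i\times R^\top b_i$. Hence $\beta$ is parallel to both $a_1$ and $a_2$.

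If $a_1,a_2$ are non-collinear, then $\beta=0$. So $\lambda$ is constant and parallel to both $b_1$ and $b_2$, and it vanishes.

If they are collinear, add an arc on which $u=Ra_1$ lies outside $\operatorname{span}\{b_1,b_2\}$ and $\dot u\ne0$. There $\lambda=\psi u$ for a scalar $\psi$, and $\dot\lambda=R\beta$ is parallel to $u$. Thus $\psi\dot u=0$, and the solution vanishes.

Adding rotations about three independent axes makes the path exciting. It can be extended through any given attitude.

**Step 2: traces are bounded.** Assume that (b) fails. Then the matrix of every exciting path has spectral radius at most one. Otherwise, repeat the path periodically, mollify it, and project onto $\mathbf{SO}(3)$. The resulting attitudes converge uniformly, and the angular velocities converge in $L^1$ over a period. A close approximation keeps the unstable multiplier, the positive definite observability Gramian, and the other positive definite integrals. By periodicity, it satisfies (b).

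Fix $R$, and let $B$ be the matrix of an exciting path at $R$. Since $B$ is invertible, the Cayley–Hamilton theorem gives $I_6=\sum_{j=1}^6\kappa_jB^j$ for some scalars $\kappa_j$. If $M$ is the matrix of any closed path at $R$, then each $MB^j$ comes from an exciting path. Hence
$$|\operatorname{tr}M|\le6\sum_j|\kappa_j|. \tag{11}$$

**Step 3: invariant subspaces.** We use a classical trace argument for matrix semigroups; see [13]. Let $\mathcal A_R$ be the span of the matrices of closed paths at $R$. It is an algebra containing $I_6$. By Cayley–Hamilton, it contains the inverses of its invertible elements. Define
$$\mathcal N_R=\{X\in\mathcal A_R:\operatorname{tr}(XY)=0\ \text{for all }Y\in\mathcal A_R\},\qquad U_R=\sum_{X\in\mathcal N_R}\operatorname{Im}X .$$
The set $\mathcal N_R$ is an ideal. Its elements are nilpotent, because all their powers have trace zero. By Levitzki's theorem [13], a semigroup of nilpotent matrices is simultaneously strictly triangularizable. Hence $U_R\ne\mathbb R^6$.

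Choose closed-path matrices $M_1,\dots,M_l$ spanning $\mathcal A_R$. The linear map $X\mapsto(\operatorname{tr}XM_i)_i$ on $\mathcal A_R$ has kernel $\mathcal N_R$, and by (11) it is bounded on closed-path matrices. These matrices are thus bounded modulo $\mathcal N_R$. Consequently, for each $x$, their images $Mx$ are bounded modulo $U_R$.

Let $G$ be the matrix of a path from $R$ to $R'$, and $G'$ that of a return path. For a closed-path matrix $M$ at $R$,
$$GMG^{-1}=(GMG')(GG')^{-1}\in\mathcal A_{R'}.$$
By symmetry the two algebras have equal dimension, so $G\mathcal A_RG^{-1}=\mathcal A_{R'}$. It follows that
$$GU_R=U_{R'}. \tag{12}$$
Applying (12) to the paths $R\exp(t\omega^\times)$, $0\le t\le1$, shows that $U_R$ depends continuously on $R$.

**Step 4: $U_R$ contains every attitude error.** Let $n(R)=Ra_1$ if the $a_i$ are collinear. Otherwise let $n(R)=(Ra_1\times b_1)\times(Ra_2\times b_2)$. In both cases $Cn=0$. During a pause at $R$, the solution $(tn,R^\top n)$ is hidden. Pauses of any length are closed paths, so boundedness modulo $U_R$ gives $(n(R),0)\in U_R$.

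Let $G(t)$ be the matrix of the path $R(t)=R\exp(t\omega^\times)$. By (12), $G(t)^{-1}(n(R(t)),0)\in U_R$. Differentiate at $t=0$. Since $L$ annihilates $(n,0)$, this gives $(\partial_\omega n,0)\in U_R$ for every $\omega$.

We claim that $n$ and its first derivatives span $\mathbb R^3$ on a dense set of attitudes. This is clear for $n=Ra_1$. In the other case, take any unit vector $v\notin\operatorname{span}\{b_1,b_2\}$ with $|v^\top b_2|\ne|a_1^\top a_2|$. Choose $R$ with $Ra_1=v$ and $Ra_2\in\operatorname{span}\{v,b_2\}$, so that $Ra_2\ne\pm b_2$. The rows of $C$ are nonzero normals to two distinct planes containing $v$. Hence $n(R)$ is a nonzero multiple of $v$.

The image of $(\psi,R)\mapsto\psi\, n(R)$ therefore has positive measure in $\mathbb R^3$. By Sard's theorem the spanning property holds at some attitude, and by analyticity it holds on a dense set. Continuity now gives $\mathbb R^3\times\{0\}\subset U_R$ for all $R$.

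**Step 5: a conserved bias component.** Choose a unit vector $w_0\perp U_{I_3}$. By Step 4, $w_0=(0,p)$. Along any path from $I_3$, let $w$ solve $\dot w^\top=-w^\top L$ with $w(0)=w_0$. By (12), $w(t)\perp U_{R(t)}$, so $w(t)=(0,p(t))$.

The last three columns of $L$ are $\begin{bmatrix}R\\0\end{bmatrix}$, so $\dot p(t)=0$. Thus $w\equiv w_0$ and $w_0^\top L=0$ along the path. Every pair $(R,\Omega)$ occurs on some path from $I_3$. Hence $w_0^\top L\equiv0$, which is (a). ∎

### C. Proof of Proposition 2

To first order $z=\chi\lambda$. Since $\dot R^\top=-\Omega^\times R^\top$, the linearized corrections are
$$\Delta_R=-2\chi^2\lambda,\qquad \Delta_d=\Big(\frac{d}{dt}(\chi^2R^\top)\Big)\lambda-\chi^4R^\top\lambda .$$
The change of variable $\eta=\beta-\chi^2R^\top\lambda$ is bounded and has a bounded inverse. It turns (5) into
$$\dot\lambda=-\chi^2\lambda+R\eta,\qquad \dot\eta=-\chi^2\eta .$$
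Under the hypothesis, this is a cascade of uniformly exponentially stable systems with bounded coupling. The gain is static, so ULES follows. ∎

### D. Proof of Theorem 2

Choose the frames so that $a_1=a_2=e_1$ and $\Pi:=\operatorname{span}\{b_1,b_2\}=e_3^\perp$. Here a loop is a smooth attitude curve equal to $I_3$ near both ends. Put $x_0=(0,e_2)$.

Along a planar motion $R=\exp(\theta(t)e_3^\times)$, both rows of $C$ are multiples of $e_3^\top$. Every solution of (2) with $\lambda(0)\in\Pi$ and $\beta=e_2$ is then hidden.

Fix a planar loop that pauses at $\theta=0,\frac\pi2,\pi,\frac{3\pi}2$. Let $v_1,\dots,v_4$ be the values of $Re_2$ at these pauses, and let $p_0=\int Re_2\,dt$. Lengthen the pauses by $\tau_0+\frac12v_l^\top(p-p_0)$, with $\tau_0$ large. For $p$ in any prescribed disc of $\Pi$, this gives a continuous family of planar loops $\mathsf L(p)$ of common duration with $\int Re_2\,dt=p$.

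Next take a smooth closed unit-speed curve $u$ in $\mathbb S^2$ that starts and ends at $e_1$. Let it follow the equator in the direction $e_2$ near its ends, and leave the equator in between. Set $R=[\,u\ \ \dot u\ \ u\times\dot u\,]$. The solution $(u,e_2)$ is hidden.

It is the only hidden solution up to scale. Indeed, where $u\notin\Pi$, a hidden solution has $\lambda=\psi u$. Then $\beta=R^\top\dot\lambda=(\dot\psi,\psi,0)$, and constancy of $\beta$ forces $\psi$ to be constant.

Add planar pieces at both ends to form a loop $\mathsf X$, including loops $\mathsf L(p)$ chosen so that this hidden solution starts and ends at $x_0$. The family of the theorem consists of all sequences of blocks "$\mathsf X$, then $\mathsf L(p_j)$" with $|p_j|=1$.

Over one block, the hidden solutions are the multiples of a solution that goes from $x_0$ to $x_0+(p_j,0)$. Hence two consecutive blocks have no nonzero hidden solution. Compactness of the circle gives common observability constants and common bounds on $\Omega,\dot\Omega$.

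Let $k\le1$. At each block, the Borsuk–Ulam theorem on the circle gives $p_j$ such that the choices $\pm p_j$ end with the same $\zeta^\star$. Choose the $p_j$ recursively. The two transition matrices $M_j^\pm$ then do not depend on the earlier signs, and $M_j^\pm x_0=x_0\pm(p_j,0)$. Lemma 4 gives a member of the family that violates (6). ∎

### E. Proof of Theorem 3

In each part we choose $E_j$ recursively by Lemma 3(c), and then choose $F_j$. The value of $\zeta^\star$ at the start of each round is the same for all sign choices in $\mathsf W(\pm E_j,F_j)$. Hence the matrices
$$M_j^\pm=T_j\,\Gamma(F_j\pm E_j),\qquad T_jJ=J,$$
do not depend on the earlier signs.

**Part (iii).** Suppose $k\le2$, and take $\mathcal V=\{\xi e_3^\top:\xi\in\mathbb R^3\}$. Write $E_j=\xi e_3^\top$, complete $\xi$ to an orthonormal basis $\xi',\xi'',\xi$, and put $F_j=[\,\xi'\ \ \xi''\ \ 0\,]$.

Both matrices $F_j\pm E_j$ are orthogonal, so every sign sequence is uniformly observable by (10). Since $F_je_3=0$, the average $\frac12(M_j^++M_j^-)=T_j\Gamma(F_j)$ fixes $Je_3$. Lemma 4 contradicts universality.

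**Part (ii).** Suppose $k\le8$, and take $\mathcal V=\mathbb R^{3\times3}$ and $F_j=0$. Choose independent uniform signs $s_j$, and start (5) from $Jq$ with $q\in\{e_1,e_2,e_3\}$. By induction, the state $(\lambda_j,\beta_j)$ at the start of round $j$ has expectation $Jq$.

In that round, the attitude error at the start of $\mathsf P$ is $\lambda_j'=\lambda_j+s_jE_j\beta_j$. Independence and Jensen's inequality give
$$\mathbb E|\lambda_j'|^2\ge\mathbb E|E_j\beta_j|^2\ge|E_jq|^2 .$$
On $\mathsf P$, Lemma 2 and variation of constants express $C(t)\lambda_j'$ as $C\lambda$ plus a fixed bounded operator on $L^2$ applied to $K^\star C\lambda$. The contribution of this loop to (7) is therefore at least $c|\lambda_j'|^2$, with $c$ independent of the gain and of $j$.

Since $\sum_q|E_jq|^2=1$, some $q$ and some signs give energy at least $cn/3$ over the first $n$ rounds. Continue that motion by rounds $\mathsf W(I_3,0)$. By Lemma 3(b), it is uniformly observable and satisfies (3) with constants independent of $n$. The energy is thus unbounded.

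**Part (i).** Suppose $k\le8$, and take $\mathcal V=\mathbb R^{3\times3}$. The matrices $E_j$ may share a kernel, so we use $F_j$ to restore observability.

*Choice of the motion.* Put $r_{-2}=r_{-1}=0$. Let $v_j^\top$ be a row of $E_j$ with $1/\sqrt3\le|v_j|\le1$. Choose a unit vector $\nu_j$ orthogonal to $r_{j-1}$ and $r_{j-2}$, with $\nu_j^\top v_j\ge0$. Let $\Sigma_j$ be one half of the Householder reflection that maps $v_j$ to $-|v_j|\nu_j$. Set
$$F_j=-E_j\Sigma_j,\qquad r_j=(I_3-\Sigma_j)v_j=v_j+\tfrac12|v_j|\nu_j .$$
Then $r_j^\top$ is a row of $E_j+F_j$, and $|r_j|\le3/2$. The distance from $r_j$ to $\operatorname{span}\{r_{j-1},r_{j-2}\}$ is at least $1/(2\sqrt3)$. Hence
$$|\det[\,r_j\ r_{j+1}\ r_{j+2}\,]|\ge(2\sqrt3)^{-3},$$
and (10) holds. The motion with all signs positive is uniformly observable. So is each motion obtained from it by changing one sign.

*Use of the Lyapunov function.* All these motions have the same matrix $H_j$ at the start of round $j$, and $H_j\succeq cI_6$. Writing $|x|_j^2=x^\top H_jx$, we have $|M_j^\pm x|_{j+1}\le|x|_j$ for both signs.

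Let $q$ be a unit eigenvector of the symmetric matrix $\Sigma_j$, with eigenvalue $\sigma\in\{\frac12,-\frac12\}$. Put $x=Jq$ and $w_\pm=(1\pm\sigma)/2\ge1/4$. Then
$$\sum_\pm w_\pm(F_j\pm E_j)q=(w_+-w_--\sigma)E_jq=0,$$
so $\sum_\pm w_\pm M_j^\pm x=x$. The variance identity gives
$$\sum_\pm w_\pm|M_j^\pm x-x|_{j+1}^2=\sum_\pm w_\pm|M_j^\pm x|_{j+1}^2-|x|_{j+1}^2\le|x|_j^2-|x|_{j+1}^2 .$$
Sum over an orthonormal eigenbasis of $\Sigma_j$. With $h_j=\operatorname{tr}(J^\top H_jJ)\ge0$, this yields
$$\frac c4\,|M_j^+J-J|^2\le h_j-h_{j+1}.$$
The right-hand side telescopes, so
$$M_j^+J-J\to0. \tag{13}$$

*Contradiction.* Let $\Psi_{l,j}=M_{l-1}^+\cdots M_j^+$, with $\Psi_{l,l}=I_6$. Universality gives $\|\Psi_{l,j}\|\le c\rho^{\,l-j}$ for some $0<\rho<1$. In the identity
$$\Psi_{l,j}J-J=\sum_{i=j}^{l-1}\Psi_{l,i+1}(M_i^+J-J),$$
take norms and let $l\to\infty$. For every $j$ we obtain
$$1\le\frac{c}{1-\rho}\,\sup_{i\ge j}\|M_i^+J-J\|,$$
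which contradicts (13). Hence $k\ge9$. Attainment in (i) and (ii) follows from Proposition 1. ∎
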